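# Constrained Spline Regression with a Data-Dependent Working Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A trend observed with correlated errors is usually fitted with a correlation matrix estimated from the same observations. Wang, Meyer and Opsomer show that shape-constrained splines keep the optimal rate under a misspecified but nonrandom working correlation. In this article the working correlation is an arbitrary function of the data, with condition number at most a fixed $\kappa>1$. The $n$ design points are equally spaced, the $N$ knot intervals have comparable lengths, and the errors need only have mean zero and a covariance matrix of bounded norm.

For autoregressive working models of order at most $p\le n/4$, with $N\ge\log^2n$, the mean squared estimation error is at most of order $(N/n)\{1+(p/n)\log^2(n/N)\}$. Orders up to $n/\log^2n$ therefore cost nothing in rate. For general stationary working models the order is $(N/n)^\gamma$, where $\gamma=(4/\pi)\arctan\kappa^{-1/2}$. Both bounds hold under shape constraints, and worst-case rules attain them when the errors are Gaussian with covariance bounded below. As an application, we obtain the standard nonparametric rate for all Cochrane–Orcutt iterates, for a smooth monotone or convex trend with Gaussian autoregressive errors and stated ranges of knots, penalties and orders.

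## 1 Literature Review

Huang (1998) derives rates for least squares splines with independent errors, which match the optimal rates of Stone (1982). Eilers and Marx (1996) add a difference penalty, and Meyer (2008, 2012) treats monotone and convex splines. Meyer et al. (2018) show that the constrained fit keeps the optimal rate when the constraint is not strict. Bellec (2018) gives sharp oracle inequalities for least squares over convex sets.

The closest work is Wang et al. (2013). Their Theorems 3 and 7 show that unpenalized weighted splines, with or without constraints, keep the independent-error rate under a misspecified working correlation. That matrix is nonrandom and satisfies an eigenvalue condition and a row-sum condition. The projection of the trend is also assumed to obey the constraint. Their proposed estimator is penalized and re-estimates the correlation from its own residuals, so these theorems do not cover it.

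Theory for estimated weights usually rests on convergence of the weights. Amemiya (1973) studies generalized least squares with an estimated autocovariance matrix, and Koreisha and Fang (2001) allow a misspecified autoregression. Ing et al. (2016) estimate the inverse covariance matrix consistently, even under long memory, using autoregressions of order $o(n^{1/2})$. Serra et al. (2018) estimate a smoothing spline and a stationary correlation jointly and prove consistency. We know of no earlier determination of the risk when the stationary weights depend arbitrarily on the data.

Our proofs draw on the theory of Toeplitz matrices. Denisov (2016) shows that orthogonal polynomials can grow like a power of the degree even when their weight is bounded above and below. Denisov and Rush (2016) and Alexis et al. (2019) bound such polynomials using commutators with a Fourier projection. We combine commutators with the analytic-multiplier argument of Helson and Szegő (1960) and Cotlar and Sadosky (1979). Iterated Hilbert kernels, which drive one of our lower bounds, appear in the prediction theory of Inoue and Kasahara (2006). Our exponent $\gamma$ has the same form as the Hölder exponent of Piccinini and Spagnolo (1972) for planar isotropic elliptic equations.

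This article finds the exact order of the worst-case estimation error over autoregressive working correlations of order at most $p\le n/4$ (with $N\ge\log^2n$) and over all stationary ones, at a fixed condition number. Section 2 defines the estimator. Sections 3.1 and 3.2 treat the unconstrained fit, and Section 3.3 gives the main result, Theorem 3, for the constrained penalized fit. Section 4 applies it to the iterative procedure of Wang et al. (2013).

## 2 Model Setup and Estimator

We observe
$$y_j=\mu_j+\varepsilon_j,\qquad \mu_j=f(j/n),\qquad j=1,\dots,n.$$
Let $G\subset\mathbb R^n$ consist of the values at the design points of splines of fixed degree $d\ge1$ with simple knots $0=t_0<\dots<t_N=1$. Let $\mathcal C\subset G$ be nonempty, closed and convex, and let $J:G\to[0,\infty)$ be convex. The leading examples are the monotone quadratic and convex cubic splines, with the penalty $J=\sum_j(\Delta^q\alpha_j)^2$ on the B-spline coefficients.

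For a positive definite correlation matrix $S$ and $\lambda\ge0$, define
$$\hat\mu_{S,\lambda}=\arg\min_{\nu\in\mathcal C}\{(y-\nu)'S^{-1}(y-\nu)+\lambda J(\nu)\}. \tag{1}$$
The unconstrained unpenalized fit is $P_Sy$, where $P_S$ projects onto $G$ in the inner product given by $S^{-1}$.

Fix $\kappa>1$. We consider two classes of working correlations.

- $\mathcal T$ contains all positive definite $n\times n$ Toeplitz correlation matrices with condition number at most $\kappa$.
- $\mathcal A_p$ contains those members of $\mathcal T$ that come from a stationary autoregression of order at most $p$.

Neither class has to contain the true correlation matrix.

Write $|x|$ for the Euclidean norm and $\|x\|^2=|x|^2/n$. A correlation matrix with condition number at most $\kappa$ has its eigenvalues in $[1/\kappa,\kappa]$. Since $b'S^{-1}\varepsilon=b'S^{-1}P_S\varepsilon$ for $b\in G$,
$$\kappa^{-1}|P_S\varepsilon|\le\sup_{b\in G,\,|b|=1}b'S^{-1}\varepsilon\le\kappa|P_S\varepsilon|. \tag{2}$$

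Vectors are extended by zero to $\mathbb Z$. We put $e_j(\theta)=e^{ij\theta}$ and $\tilde x=\sum_jx_je_j$. Angles are reduced to $[-\pi,\pi]$, and an integral with no stated measure uses $d\theta/2\pi$. The Fejér kernel $\Phi_m=\sum_j(1-|j|/m)_+e_j$ has integral one and satisfies $0\le\Phi_m\le\min\{m,Cm(1+m|\theta|)^{-2}\}$. Finally, set
$$\delta=\frac Nn,\qquad \omega(\theta)=\delta+|\theta|,\qquad \gamma=\frac4\pi\arctan\kappa^{-1/2},\qquad k=\frac{\kappa-1}{\kappa+1}=\cos\frac{\pi\gamma}2 .$$

## 3 Large Sample Theory

### 3.1 Rates of Convergence with an Autoregressive Working Correlation

The first two conditions give the upper bounds. The third is used only for lower bounds.

**Condition 1.** *For a fixed $A\ge1$, every knot interval has length between $1/(AN)$ and $A/N$, and $N\le n/(16Ad^2)$.*

**Condition 2.** *$E\varepsilon=0$ and $\operatorname{cov}(\varepsilon)\le MI$ for a fixed $M$.*

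**Condition 3.** *The vector $\varepsilon$ is Gaussian and $\operatorname{cov}(\varepsilon)\ge M^{-1}I$.*

Positive constants $c$ and $C$ may depend on $d,A,M,\kappa$ and on exponents named in a statement, but not on $n$, $N$, $p$ or $S$.

**Lemma 1.** *Under Condition 1, for $b\in G$ and $0<a<1$,*
$$\max_{[0,1]}b^2\le C\delta|b|^2,\qquad \sum_{j=1}^{n-1}(b_{j+1}-b_j)^2\le C\delta^2|b|^2,\qquad \int\omega^a|\tilde b|^2\le C\delta^a|b|^2 .$$

*Proof.* Let $B_l$ be the maximum modulus of the spline on the $l$th knot interval. By Markov's inequality its derivative there is at most $2d^2ANB_l$ in modulus. Its modulus is therefore at least $B_l/2$ at $c/\delta$ or more design points of that interval. Hence $\sum B_l^2\le C\delta|b|^2$, which gives the first bound. By Cauchy–Schwarz, the sum of squared differences is at most $n^{-1}\int_0^1b'(x)^2dx\le C\delta\sum B_l^2$.

Next, $(1-e_1)\tilde b$ is the transform of these differences plus two end terms, each of modulus at most $C\delta^{1/2}|b|$. Since $|1-e_1(\theta)|\ge2|\theta|/\pi$,
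$$\int_{|\theta|>\delta}|\theta|^a|\tilde b|^2\le C\delta^{a-2}\delta^2|b|^2+C\delta|b|^2\int_\delta^\pi\theta^{a-2}d\theta\le C\delta^a|b|^2.$$
On $|\theta|\le\delta$ we use $\omega\le2\delta$. □

Both lower bounds use the same preparation. The supremum of $|P_S\varepsilon|^2$ over a class is convex in $\varepsilon$. Under Conditions 2 and 3, $\varepsilon$ is distributed as $M^{-1/2}$ times a standard normal vector plus an independent centered vector. By Jensen's inequality, we may therefore take $\varepsilon$ standard normal.

Let $u\in G$ be the spline $(1-x/t_1)_+^d$ and put $L=\lfloor1/(2A\delta)\rfloor\ge8$. Then
$$0\le u_j\le1,\qquad u_j\ge2^{-d}\ \ (1\le j\le L),\qquad u_j=0\ \ (j\ge A/\delta). \tag{3}$$

**Theorem 1.** *Suppose Conditions 1 and 2 hold, $1\le p\le n/4$ and $N\ge\log^2n$. Then*
$$E\sup_{S\in\mathcal A_p}\|P_S\varepsilon\|^2\le C\,\frac Nn\Big\{1+\frac pn\log^2\frac nN\Big\}.$$
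*If Condition 3 also holds, the reverse inequality holds with $c$ in place of $C$.*

*Proof. Upper bound.* Let $\phi(z)=\sum_{l=0}^p\phi_lz^l$ be the causal autoregressive filter of $S$, scaled to unit innovation variance. Write $(\phi\star x)_j=\sum_l\phi_lx_{j+l}$. The backward innovations are orthonormal and uncorrelated with the last $p$ observations. Consequently,
$$x'S^{-1}v=\sum_{j=1}^{n-p}(\phi\star x)_j(\phi\star v)_j+x_{(p)}'S_{(p)}^{-1}v_{(p)}, \tag{4}$$
where $(p)$ denotes restriction to the last $p$ coordinates.

We first bound the filter. Take $x_j=e^{-ij\theta}$ for $p<j\le n-p$ and zero otherwise. Then $\phi\star x$ is supported in $[1,n-p]$, and its transform at $\theta$ has modulus $(n-2p)|\phi(e^{i\theta})|$. Cauchy–Schwarz and (4) give
$$(n-2p)^2|\phi(e^{i\theta})|^2\le n|\phi\star x|^2\le n\kappa(n-2p).$$
Thus $|\phi|^2\le2\kappa$ on the unit circle.

Let $b\in G$ with $|b|=1$. Multiply $b$ by the function that is one on $[0,1/4]$, zero on $[3/4,1]$ and linear in between, and call the result $b^1$. Both $b^1$ and $b-b^1$ have norm at most one and squared differences summing to at most $C\delta^2$. Since $S$ and Condition 2 are invariant under time reversal, it suffices to treat $b^1$, which vanishes on the last $p$ coordinates.

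Put $z_j=(\phi\star b^1)_j$ for $j\ge1$ and $z_j=0$ otherwise. The filter looks only forward, so
$$|z|\le C,\qquad\sum_{j\ge1}(z_{j+1}-z_j)^2\le C\delta^2,\qquad z_1^2=\sum_{j\ge1}(z_j^2-z_{j+1}^2)\le C\delta .$$
Let $\psi_j=(1-\delta(j-1))_+$ for $j\ge1$, and write $z=z^\circ+z_1\psi$. The sequence $z^\circ$ has no jump at $j=1$, so $\int\omega^2|\tilde z^\circ|^2\le C\delta^2$. Also $|\tilde\psi|\le C/\omega$.

By (4), $(b^1)'S^{-1}\varepsilon=\sum_jz_j(\phi\star\varepsilon)_j$. The part involving $\psi$ depends only on $\varepsilon^\flat$, the restriction of $\varepsilon$ to $j\le p+1+1/\delta$. Parseval's identity and the bound on $\phi$ yield
$$|(b^1)'S^{-1}\varepsilon|\le C\delta\Big(\int\frac{|\tilde\varepsilon|^2}{\omega^2}\Big)^{1/2}+C\delta^{1/2}\int\frac{|\tilde\varepsilon^\flat|}{\omega}.$$
The right side involves neither $b$ nor $S$. Condition 2 gives $E|\tilde\varepsilon|^2\le Mn$ and $E|\tilde\varepsilon^\flat|^2\le M(p+1+1/\delta)$. By Minkowski's inequality, the second moment of the right side is at most $C\{N+(1+\delta p)\log^2(1/\delta)\}$. Now use $N\ge\log^2n$ and (2).

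*Lower bound.* The choice $S=I$ gives $(N+d)/n$. This suffices if $p<8A/\delta$, because then $(p/n)\log^2(1/\delta)\le8A$. Otherwise set $m=\lfloor p/4\rfloor\ge A/\delta$ and $\chi_l=(1-|l-2m|/m)_+$.

For a function $h$ with $|h|\le1$ and real Fourier coefficients $h_l$, define
$$\phi(z)=1+\eta\sum_l\chi_lh_lz^l,\qquad \eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
On the circle, the sum is the convolution of $h$ with a modulated Fejér kernel, so its modulus is at most one. Thus $\phi$ is a causal filter with $1-\eta\le|\phi|\le1+\eta$. The covariance matrix $\Sigma$ of the corresponding autoregression is a multiple of a member of $\mathcal A_p$, with a factor between $c$ and $C$.

By (3), $(\phi\star u)_j=u_j$ for $j\ge1$. Hence (4) gives
$$u'\Sigma^{-1}\varepsilon=u'\varepsilon+\eta\int hY,\qquad Y(\theta)=\sum_l\chi_le^{-il\theta}\sum_ju_j\varepsilon_{j+l}.$$
Choose $h=\bar Y/|Y|$, which has real Fourier coefficients. The variable $Y(\theta)$ is a centered complex Gaussian with
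$$E|Y(\theta)|^2=\int|\tilde\chi(\theta'-\theta)|^2|\tilde u(\theta')|^2\frac{d\theta'}{2\pi},\qquad E|Y(\theta)|\ge c\{E|Y(\theta)|^2\}^{1/2}.$$
Jensen's inequality for the density $|\tilde\chi|^2/|\chi|^2$ gives $E\int|Y|\ge c|\chi|\int|\tilde u|$. Hardy's inequality states that $\pi\int|\tilde u|\ge\sum_{j\ge1}|u_j|/j$ (Duren, 1970). By (3), therefore, $E\int|Y|\ge c\sqrt p\log(1/\delta)$.

Since $Eu'\varepsilon=0$ and $|u|^2\le A/\delta$, (2) gives $E\sup_S|P_S\varepsilon|\ge c\sqrt{\delta p}\log(1/\delta)$. Squaring and dividing by $n$ finishes the proof. □

### 3.2 Rates of Convergence with a Stationary Working Correlation

The definition of $\mathcal T$ bounds eigenvalues and says nothing directly about a spectral density. We therefore replace Lebesgue measure by a measure adapted to $S$.

Call a positive measure $\tau$ on the circle *isometric* if any $n$ consecutive functions $e_j$ are orthonormal in $L^2(\tau)$. Integrating $|\sum_{j=1}^ne_j(\theta-\theta')|^2$ shows that an arc of radius $1/n$ then has mass at most $4/n$. Hence $K_r(\theta)=n(1+n|\theta|)^{-r}$ satisfies
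$$\sup_{\theta'}\int K_r(\theta-\theta')\,d\tau(\theta)\le C_r\qquad(r>1). \tag{5}$$
Let $Q$ be the orthogonal projection of $L^2(\tau)$ onto the span of $e_1,\dots,e_n$. Functions act by multiplication, $[w,Q]=wQ-Qw$, and operator inequalities refer to quadratic forms.

**Lemma 2.** *For $0<a<1$, put*
$$\sigma_a=\tan\frac{\pi a}2,\qquad w_a(\theta)=\frac{|\sin(\theta/2)|^a}{|\sin(\theta/2)|^a+|\cos(\theta/2)|^a}.$$
*There is $C_a>0$ such that, for $n\ge4$ and every isometric $\tau$,*
$$\pm i[w_a,Q]\le\sigma_aw_a+C_an^{-a}.$$

*Proof.* Write $w=w_a$ and $\rho_\pm=\sigma_aw(1-w)1\{\pm\theta>0\}$. These three functions are Hölder continuous of order $a$ on the circle.

*Step 1: a half-line.* Let $\Pi$ project Lebesgue $L^2$ onto the frequencies $j\ge1$. The map $\xi(z)=i(1-z)/(1+z)$ sends the disk to the upper half-plane and has boundary values $\tan(\theta/2)$. Thus $\Omega=\xi^a/(1+\xi^a)$ is bounded and analytic.

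For $\theta>0$ we have $\Omega=w$. For $\theta<0$, with $x=|\tan(\theta/2)|^a$,
$$w-\Omega=\frac{x(1-e^{i\pi a})}{(1+x)(1+xe^{i\pi a})},\qquad \operatorname{Im}\Omega=\frac{x\sin\pi a}{|1+xe^{i\pi a}|^2}.$$
In both cases $|w-\Omega|^2=2\rho_-\operatorname{Im}\Omega$, which is equivalent to $|\rho_--i(w-\Omega)|=\rho_-$.

Let $F_+=\Pi F$ and $F_-=F-F_+$. Then $\langle i[w,\Pi]F,F\rangle=2\operatorname{Re}\int iwF_+\bar F_-$, and $\int\Omega F_+\bar F_-=0$ by analyticity. Therefore
$$\int\rho_-|F|^2-\langle i[w,\Pi]F,F\rangle=\int\rho_-(|F_+|^2+|F_-|^2)+2\operatorname{Re}\int\{\rho_--i(w-\Omega)\}F_+\bar F_-\ge0.$$
Replacing $F(\theta)$ by $\overline{F(-\theta)}$ reverses the sign of the commutator form and exchanges $\rho_+$ with $\rho_-$. Hence
$$-\rho_+\le i[w,\Pi]\le\rho_-. \tag{6}$$

*Step 2: localization.* Put $m=\lfloor n/4\rfloor$ and $V=2\Phi_{2m}-\Phi_m$. The Fourier coefficients $V_j$ lie in $[0,1]$, equal one for $|j|\le m$, and vanish for $|j|\ge2m$. Also $|V|\le CK_2$. For $F\in L^2(\tau)$, let $F_j=\langle F,e_j\rangle_\tau$ and
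$$UF=\sum_jV_jF_je_j=\int V(\cdot-\theta')F(\theta')\,d\tau(\theta').$$
By Bessel's inequality, $U$ is a contraction into Lebesgue $L^2$.

For $\rho=\rho_\pm$, the difference $\int\rho|UF|^2-\int|U(\sqrt\rho F)|^2$ equals
$$\iiint V(\theta-\theta_1)V(\theta-\theta_2)\big\{\rho(\theta)-\sqrt{\rho(\theta_1)\rho(\theta_2)}\big\}F(\theta_1)\overline{F(\theta_2)}\,d\tau(\theta_1)d\tau(\theta_2)\frac{d\theta}{2\pi}.$$
A geometric mean lies between its two arguments. The term in braces is thus at most $Cn^{-a}\prod_{l=1}^2(1+n|\theta-\theta_l|)^a$ in modulus. By (5) and Schur's test, the kernel $K_{2-a}$ maps $L^2(\tau)$ boundedly into Lebesgue $L^2$. It follows that
$$\int\rho_\pm|UF|^2\le\int(\rho_\pm+Cn^{-a})|F|^2d\tau. \tag{7}$$

*Step 3: the two ends of the sample.* Let $w^\circ=\Phi_m*w$, so that $\sup|w-w^\circ|\le Cn^{-a}$. In terms of its Fourier coefficients,
$$\langle[w^\circ,Q]F,F\rangle_\tau=\sum_{j,l}w^\circ_{l-j}\{1_{[1,n]}(j)-1_{[1,n]}(l)\}F_j\bar F_l .$$
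Write $1_{[1,n]}=1_{[1,\infty)}-1_{[n+1,\infty)}$. The first indicator contributes only indices within $m$ of $0$, and the second only indices within $m$ of $n$. With $F^*=e_{-n}F$, this gives
$$\langle i[w^\circ,Q]F,F\rangle_\tau=\langle i[w^\circ,\Pi]UF,UF\rangle-\langle i[w^\circ,\Pi]UF^*,UF^*\rangle .$$
Replacing $w^\circ$ by $w$ changes each term by at most $Cn^{-a}\int|F|^2d\tau$. By (6), (7) and $|F^*|=|F|$, we obtain $\pm i[w,Q]\le\rho_++\rho_-+Cn^{-a}$. Finally, $\rho_++\rho_-\le\sigma_aw$. □

**Lemma 3.** *Suppose Condition 1 holds and $\gamma<a<\min(1,2\gamma)$. For all $S\in\mathcal T$, $b\in G$ and $x\in\mathbb R^n$,*
$$(b'S^{-1}x)^2\le C\delta^\gamma|b|^2\int|\theta|^{-a}|\tilde x|^2 .$$

*Proof. Step 1: the adapted measure.* Rescale $S$, by a factor in $[1/\kappa,\kappa]$, so that its spectrum lies in $[1-k,1+k]$. By the Carathéodory–Toeplitz theorem, every nonnegative definite Toeplitz matrix is the moment matrix of a finite positive measure on the circle (Grenander and Szegő, 1958). Let $\tau_1$ and $\tau_2$ represent $S-(1-k)I$ and $(1+k)I-S$, and put
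$$\tau=(\tau_1+\tau_2)/(2k),\qquad g=1-k+d\tau_1/d\tau .$$
Then $\tau$ is isometric, $|g-1|\le k$, and $g\,d\tau$ represents $S$. For $v=S^{-1}b$ this says $Q(g\tilde v)=\tilde b$.

We shall use the inequality
$$\int\omega^r|\tilde x|^2d\tau\le C_r\int\omega^r|\tilde x|^2\qquad(x\in\mathbb R^n,\ |r|<1). \tag{8}$$
To prove it, note that convolution with $2\Phi_{2n}-\Phi_n$ reproduces $\tilde x$, so $|\tilde x|^2\le CK_2*|\tilde x|^2$. Since $\delta\ge1/n$, we have $\omega(\theta)^r\le\omega(\theta')^r(1+n|\theta-\theta'|)^{|r|}$. Now apply (5).

*Step 2: an energy inequality.* Put $\sigma=\sigma_\gamma=\sqrt{1-k^2}/k$. Suppose that bounded functions $W$ and $R$ satisfy $0\le R\le\sigma W$ and $\pm i[W,Q]\le\sigma W-R$. We claim that
$$\int R|\tilde v|^2d\tau\le C\int W(|\tilde v||\tilde b|+|\tilde b|^2)\,d\tau. \tag{9}$$
Let $\zeta=-(1-k^2)+ik\sqrt{1-k^2}$ and $F=(\zeta+g)\tilde v-\tilde b$. Then $QF=\zeta\tilde v$, and the hypothesis with the minus sign reads
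$$2\operatorname{Im}\int W\zeta\tilde v\,\overline{(g\tilde v-\tilde b)}\,d\tau\le\int(\sigma W-R)|(\zeta+g)\tilde v-\tilde b|^2d\tau .$$
The terms containing $\tilde b$ are bounded by the right side of (9). For the other terms, the choice of $\zeta$ gives
$$\sigma|\zeta+g|^2-2g\operatorname{Im}\zeta=\sigma\{(g-1)^2-k^2\}\le0,\qquad|\zeta+g|\ge\operatorname{Im}\zeta>0.$$
This proves (9).

*Step 3: the choice of weight.* Put $\eta=2\gamma-a\in(0,\gamma)$. For $r\in\{\eta,\gamma\}$, let $W_r=w_r+C_r\delta^r/\sigma_r$, with $C_r$ from Lemma 2. Then $W_r\asymp\omega^r$ and $\pm i[W_r,Q]\le\sigma_rW_r$.

First apply (9) with $W=W_\eta$ and $R=(\sigma-\sigma_\eta)W_\eta$. Cauchy–Schwarz, (8) and Lemma 1 give
$$\int\omega^\eta|\tilde v|^2d\tau\le C\int\omega^\eta|\tilde b|^2d\tau\le C\delta^\eta|b|^2. \tag{10}$$

To reach the exponent $\gamma$, take $W=(W_\gamma^{-1}+W_\eta^{-1})^{-1}\asymp\omega^\gamma$. The identity $[X^{-1},Q]=-X^{-1}[X,Q]X^{-1}$ gives
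$$\pm i[W^{-1},Q]\le\sigma W_\gamma^{-1}+\sigma_\eta W_\eta^{-1}=\sigma W^{-1}-(\sigma-\sigma_\eta)W_\eta^{-1}.$$
A second use of the identity shows that (9) applies with $R=(\sigma-\sigma_\eta)W^2/W_\eta\asymp\omega^a$. Since $\gamma=(\eta+a)/2$, (8), (10) and Lemma 1 yield
$$\int\omega^a|\tilde v|^2d\tau\le C\Big(\int\omega^\eta|\tilde v|^2d\tau\int\omega^a|\tilde b|^2d\tau\Big)^{1/2}+C\int\omega^\gamma|\tilde b|^2d\tau\le C\delta^\gamma|b|^2.$$
Finally, $v'x=\int\tilde v\,\overline{\tilde x}\,d\tau$. Apply Cauchy–Schwarz and (8) with $r=-a$. □

**Theorem 2.** *Under Conditions 1 and 2,*
$$E\sup_{S\in\mathcal T}\|P_S\varepsilon\|^2\le C(N/n)^\gamma,\qquad\gamma=\frac4\pi\arctan\kappa^{-1/2}.$$
*If Condition 3 also holds, the reverse inequality holds with $c$ in place of $C$.*

*Proof.* The upper bound follows from (2), Lemma 3 and $E|\tilde\varepsilon|^2\le Mn$, since $|\theta|^{-a}$ is integrable. For the lower bound, we build a matrix whose inverse gives large weight to the ends of the sample, and then perturb it to align with the errors.

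*Step 1: a family of matrices.* Let $\tau_0$ be uniform on the $2n$ points $\pm\theta_l$, where $\theta_l=(l-\frac12)\pi/n$. Any $2n$ consecutive $e_j$ are orthonormal for $\tau_0$. For real even $h$, define the Toeplitz matrix $T(h)$ by
$$x'T(h)v=\int h\operatorname{Re}(\tilde v\,\overline{\tilde x})\,d\tau_0 .$$
Then $|T(h)v|^2\le\int|h\tilde v|^2d\tau_0$. If $|h|\le k$, the matrix $I-T(h)$ is a multiple of a member of $\mathcal T$, with a factor in $[1-k,1+k]$.

Take $h_0(\pm\theta_l)=k(-1)^{l-1}(1-\theta_l/\pi)$. For $1\le r\le n$, the entry of $T(h_0)$ at lag $n-r$ is $(k/n)\sum_l(1-\theta_l/\pi)\sin r\theta_l$. Summation by parts gives
$$2\sin\frac{\pi r}{2n}\sum_{l=1}^n\Big(1-\frac{\theta_l}\pi\Big)\sin r\theta_l=1-\frac1n\Big\{\frac{1+\cos\pi r}2+\sum_{l=1}^{n-1}\cos\frac{\pi rl}n\Big\}=1.$$
Consequently,
$$T(h_0)_{jl}=\frac{k}{2n\cos\{\pi(j-l)/(2n)\}},\qquad T(h_0)_{j,n+1-l}\ge\frac k{\pi(j+l-1)}. \tag{11}$$

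*Step 2: growth at the ends.* Let $b$ be the sum of $u$ and the corresponding spline at the right end, so that $|b|^2\le C/\delta$. Put $S_0=I-T(h_0)$ and $v=S_0^{-1}b$. The Neumann series shows that $v\ge b\ge0$. The sequence $v=b+T(h_0)v$ is convex, because $b$ and the secant are convex. Hence $v^*=\max_jv_j$ equals $\max(v_1,v_n)$.

We claim that
$$v^*\ge cL^\beta,\qquad\beta=(1-\gamma)/2. \tag{12}$$
For $j,l\le L$, put $\xi_j=j-\frac12$, $H_{jl}=k/\{\pi(\xi_j+\xi_l)\}$ and $z_j=\min(v_j,v_{n+1-j})$. By (3) and (11), $(I-H)z\ge2^{-d}$ coordinatewise.

Recall that $\int_0^\infty t^{-r}(x+t)^{-1}dt=\pi x^{-r}/\sin\pi r$ for $0<r<1$. The integrand is convex and decreasing. For $r=1/2$, the midpoint rule gives $H\xi^{-1/2}\le k\xi^{-1/2}$, where powers are coordinatewise. In particular, $H$ has spectral radius at most $k$, and $(I-H)^{-1}$ has nonnegative entries.

For $r=\beta$, bound the sum below by the integral over $[1/2,L]$ and use $\sin\pi\beta=k$. This gives
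$$H\xi^{-\beta}\ge\xi^{-\beta}-\frac k\pi\Big(\sqrt2\,\xi^{-1}+\frac{L^{-\beta}}\beta\Big)\ge\xi^{-\beta}-\xi^{-1/2}-L^{-\beta}.$$
Thus $z^\circ=\xi^{-\beta}-(1-k)^{-1}\xi^{-1/2}$ satisfies $(I-H)z^\circ\le L^{-\beta}$, and so $z\ge2^{-d}L^\beta z^\circ$. As $\beta<1/2$, the expression $z^\circ_j$ is positive at some index $j_0$ depending only on $\kappa$. This proves (12) when $L\ge j_0$. For $L<j_0$, use $v^*\ge2^{-d}$.

*Step 3: alignment.* Extended by zero, $v$ has total variation at most $4v^*$. Moreover, $v_1$ and $-v_n$ are among the $n+1$ coefficients of $(1-e_1)\tilde v$. Therefore $D(\theta)=|\theta||\tilde v(\theta)|/\pi$ satisfies
$$D\le2v^*,\qquad\int D\,d\tau_0\ge v^*/\pi. \tag{13}$$

Set $x=S_0^{-1}\varepsilon$ and $h=(|\theta|/\pi)\operatorname{sign}\operatorname{Re}(\tilde v\,\overline{\tilde x})$, which is even. For $0<\eta\le k$ we have $|h_0+\eta h|\le k$. With $S_1=S_0-\eta T(h)$, the resolvent identity gives
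$$\varepsilon'S_1^{-1}b=\varepsilon'v+\eta\,x'T(h)v+\eta^2\varepsilon'S_1^{-1}T(h)S_0^{-1}T(h)v .$$
The first term has mean zero. By (13), $|T(h)v|\le2v^*$, so the last term has expected modulus at most $C\eta^2v^*\sqrt n$.

For the middle term, note that $\operatorname{cov}(x)\ge I/4$. On the support of $\tau_0$ we have $|\sin\theta|\ge\sqrt2/n$. Hence, for any phase $t$,
$$\sum_{j=1}^n\cos^2(j\theta-t)\ge\tfrac12(n-1/|\sin\theta|)\ge n/8.$$
It follows that $E|\operatorname{Re}(\tilde v\,\overline{\tilde x})|\ge c\sqrt n|\tilde v|$, and (13) gives $E\,x'T(h)v\ge cv^*\sqrt n$.

For a small fixed $\eta$ we conclude that $E\,\varepsilon'S_1^{-1}b\ge cv^*\sqrt n$. By (2) and (12),
$$E\sup_{S\in\mathcal T}\|P_S\varepsilon\|^2\ge c\,\delta(v^*)^2\ge c\,\delta^{1-2\beta}=c\,\delta^\gamma.\qquad\square$$

**Remark 1.** Without stationarity, even consistency can fail. Let $n$ be even, $f=0$ and $\varepsilon$ standard normal. Let $S$ be block diagonal, with $2\times2$ correlation blocks whose off-diagonal entries are $-k\operatorname{sign}(y_{2j-1}+y_{2j})$. Every realization satisfies conditions A1–A3 of Wang et al. (2013). However, $n^{-1}\mathbf 1'S^{-1}\varepsilon$ has a positive limit by the law of large numbers. By (2), $\|P_S\varepsilon\|$ stays away from zero. Their conditions alone therefore do not suffice for random $S$.

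### 3.3 Fixed-Knot Constrained Penalized Spline Regression

We now transfer both rates to the estimator (1). No projection of $\mu$ is required to satisfy the constraint.

**Theorem 3.** *Suppose Conditions 1 and 2 hold. Consider either of the following cases:*

- *$\mathcal S=\mathcal A_p$ and $r_n=(N/n)\{1+(p/n)\log^2(n/N)\}$, with $1\le p\le n/4$ and $N\ge\log^2n$;*
- *$\mathcal S=\mathcal T$ and $r_n=(N/n)^\gamma$.*

*Then, for every $\mu\in\mathbb R^n$ and $\Lambda\ge0$,*
$$E\sup_{S\in\mathcal S,\ 0\le\lambda\le\Lambda}\|\hat\mu_{S,\lambda}-\mu\|^2\le\kappa\inf_{\nu\in\mathcal C}\Big\{\|\nu-\mu\|^2+\frac\Lambda nJ(\nu)\Big\}+Cr_n. \tag{14}$$
*In particular, the bound holds for every data-dependent choice of $S\in\mathcal S$ and $\lambda\in[0,\Lambda]$.*

*Suppose also that Condition 3 holds and that $\mathcal C$ is a cone with nonempty interior in $G$. Then some rule $\hat S\in\mathcal S$, depending on the data only through the ordinary least squares residuals, satisfies*
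$$\sup_{\mu\in\mathcal C}E\|\hat\mu_{\hat S,0}-\mu\|^2\ge cr_n. \tag{15}$$

*Proof.* We use the standard strong convexity argument, as in Bellec (2018). Write $|x|_S^2=x'S^{-1}x$ and $\hat\mu=\hat\mu_{S,\lambda}$. For $\nu\in\mathcal C$,
$$|y-\hat\mu|_S^2+\lambda J(\hat\mu)+|\hat\mu-\nu|_S^2\le|y-\nu|_S^2+\lambda J(\nu).$$
Substitute $y=\mu+\varepsilon$. Since $\hat\mu-\nu\in G$, we have $2\varepsilon'S^{-1}(\hat\mu-\nu)-|\hat\mu-\nu|_S^2\le|P_S\varepsilon|_S^2$. Hence
$$|\hat\mu-\mu|_S^2\le|\nu-\mu|_S^2+\lambda J(\nu)+|P_S\varepsilon|_S^2.$$
Multiplying by the largest eigenvalue of $S$ gives, for every realization,
$$|\hat\mu-\mu|^2\le\kappa\{|\nu-\mu|^2+\lambda J(\nu)+|P_S\varepsilon|^2\}. \tag{16}$$
Theorems 1 and 2 now give (14).

For $\mu\in G$, the residual vector is $\hat\varepsilon=\varepsilon-P_I\varepsilon$, and $P_S\varepsilon=P_I\varepsilon+P_S\hat\varepsilon$. Enumerate a countable dense subset of $\mathcal S$, and let $S^*$ be its first member with $|P_{S^*}\hat\varepsilon|\ge\frac12\sup_S|P_S\hat\varepsilon|$. Then
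$$\sup_S|P_S\varepsilon|\le3|P_I\varepsilon|+2|P_{S^*}\varepsilon|.$$
By the lower bounds in Theorems 1 and 2, one of the rules $\hat S=I$ and $\hat S=S^*$ has $E\|P_{\hat S}\varepsilon\|^2\ge cr_n$.

Take $\mu=t\nu_0$, with $\nu_0$ interior to $\mathcal C$. For each $\varepsilon$ and all large $t$, the unconstrained fit $t\nu_0+P_{\hat S}\varepsilon$ lies in $\mathcal C$ and so equals the constrained fit. Fatou's lemma gives (15). □

**Corollary 1.** *Suppose Condition 2 holds and the knots are equally spaced. Let either $f$ be nondecreasing and $\mathcal C$ the nondecreasing quadratic splines, or $f$ be convex and $\mathcal C$ the convex cubic splines. Assume that $f^{(s-1)}$ is Lipschitz for an integer $1\le s\le d+1$. Let $J$ be the difference penalty of fixed order $q\ge1$ in the uniform B-spline basis, and let $\Lambda=O(N^{2\min(q,s)})$. Then the left side of (14) is*

1. *$O(n^{-2s/(2s+1)})$ for $\mathcal S=\mathcal A_p$, if $N\asymp n^{1/(2s+1)}$ and $p=O(n/\log^2n)$;*
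2. *$O(n^{-2s\gamma/(2s+\gamma)})$ for $\mathcal S=\mathcal T$, if $N\asymp n^{\gamma/(2s+\gamma)}$.*

*Proof.* For such $f$ and equally spaced knots, there is a spline $\nu$ of degree $d$ with the same shape and $\sup|\nu-f|=O(N^{-s})$. This is due to DeVore (1977) in the monotone case and Beatson (1981) in the convex case.

Put $s'=\min(q,s)$. On any fixed number of adjacent knot intervals, $\nu$ is within $O(N^{-s'})$ of a Taylor polynomial of $f$ of degree $s'-1$. The operator $\Delta^q$ annihilates the B-spline coefficients of that polynomial. A coefficient of any spline is at most a constant times its maximum modulus on a knot interval in the support of the corresponding B-spline. Hence $\Delta^q\alpha_j=O(N^{-s'})$ and $\Lambda J(\nu)=O(N)$. The right side of (14) is then $O(N^{-2s}+r_n)$. □

**Remark 2.** The lower bound (15) also holds at a fixed trend. For the two cones of Corollary 1, take $f(x)=x^{d-1}$, assume Conditions 1–3, and suppose $N^{2d-1}r_n\to0$. Put $X=\sup_S\|P_S\varepsilon\|$. By Lemma 1 and Markov's inequality, the $(d-1)$th derivative of the spline $P_S\varepsilon$ is at most $CN^{d-1/2}X=o_p(1)$ in modulus. So the constrained and unconstrained fits agree with probability tending to one.

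A seminorm of a Gaussian vector satisfies $EX^4\le C(EX^2)^2$. The exceptional event thus contributes $o(r_n)$ to $E\|P_{\hat S}\varepsilon\|^2$, and the constrained risk is at least $cr_n$ for large $n$. In particular, when $s=d+1$, the restriction $p=O(n/\log^2n)$ in Corollary 1 cannot be relaxed.

**Remark 3.** Let $S$ be any nonrandom correlation matrix with condition number at most $\kappa$. Then $P_S$ has rank $N+d$ and norm at most $\sqrt\kappa$, so $E|P_S\varepsilon|^2\le\kappa M(N+d)$. Thus (16) also recovers the spline rates of Wang et al. (2013), without their row-sum condition.

## 4 The Cochrane–Orcutt Estimator

The procedure of Wang et al. (2013) starts from $S=I$ and alternates two steps. It computes (1), and then replaces $S$ by the correlation matrix of a Yule–Walker autoregression fitted to the residual vector $x$. The sample autocovariances are $n^{-1}\sum_jx_jx_{j+h}$. The order and the penalty are chosen by a correlation-adjusted AIC. The next theorem covers this rule and any other, and assumes no bound on the fitted matrices.

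**Theorem 4.** *In the setting of Corollary 1, let $N\asymp n^{1/(2s+1)}$. Suppose the errors come from a fixed, nondegenerate, causal Gaussian autoregression of finite order $p_0$, and let*
$$p=o\big(n^{2s/(2s+1)}/\log^2n\big).$$
*Then the supremum of $\|\hat\mu-\mu\|^2$ over all iterates, all choices of orders at most $p$, and all choices of penalties in $[0,\Lambda]$, is $O_p(n^{-2s/(2s+1)})$.*

*Proof.* We may enlarge $p$ so that $p\ge\log^2n$. Let $g$ be the spectral density of the errors, normalized so that its Fourier coefficients are the autocovariances. Constants may now depend on $g$. For $x\in\mathbb R^n$, put
$$g_x=(2\Phi_{2p}-\Phi_p)*|\tilde x|^2/n .$$
Its Fourier coefficients up to lag $p$ are the sample autocovariances of $x$.

*Step 1: stability of the fitted model.* We show that there are $c_1$ and $\kappa$ such that $\sup|g_x-g|\le c_1/\log n$ places every Yule–Walker fit to $x$ of order $p'\le p$ in $\mathcal A_p$.

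Let $\Gamma$ and $\hat\Gamma$ be the true and sample autocovariance matrices of size $p'+1$. Let them act on polynomials of degree at most $p'$, with the supremum norm on the circle. The operator $\hat\Gamma-\Gamma$ is multiplication by $g_x-g$ followed by a Fourier partial sum. The latter has norm $O(\log n)$, so $\hat\Gamma-\Gamma$ has norm at most $Cc_1$.

By (4), $\Gamma^{-1}$ differs from multiplication by the trigonometric polynomial $1/g$ in a bounded number of bounded matrix entries. Each coefficient of a polynomial is at most its supremum norm. Hence $\Gamma^{-1}$ has norm bounded uniformly in $p'$.

For small $c_1$, a Neumann series now shows that the polynomial $\hat a=\hat\Gamma^{-1}1$ is uniformly within $Cc_1$ of $a=\Gamma^{-1}1$, where $1$ is the constant polynomial. The polynomial $a$ is the same for all $p'\ge p_0$. Each of its finitely many possible values has $a(0)>0$ and no zero on the circle. The fitted autoregression has spectral density $\hat a(0)/|\hat a|^2$ (Brockwell and Davis, 2009, Chapter 8). For small $c_1$ this lies between two positive constants, which proves the claim.

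*Step 2: the true errors.* For $m\in\{p,2p\}$, put $R_\theta(x)=\{\Phi_m*|\tilde x|^2(\theta)/n\}^{1/2}$. This is a seminorm with
$$R_\theta(x)\le\sqrt m\,\|x\|,\qquad ER_\theta(\varepsilon)^2\le\sup g .$$
As a function of a standard normal vector, $R_\theta(\varepsilon)$ has Lipschitz constant at most $C\sqrt{m/n}$. Gaussian concentration and a union bound give
$$R_\theta(\varepsilon)^2-ER_\theta(\varepsilon)^2=O_p\big(\sqrt{p\log n/n}\big)$$
uniformly over $8m$ equally spaced angles. The left side is a trigonometric polynomial of degree less than $m$, so Bernstein's inequality extends the bound to all $\theta$.

Geometric decay of the autocovariances gives $\sup|Eg_\varepsilon-g|=O(1/p)$. Therefore
$$\sup|g_\varepsilon-g|=o_p(1/\log n),\qquad\sup_\theta R_\theta(\varepsilon)=O_p(1).$$

*Step 3: the iteration.* Let $Z$ be the supremum of $\|\hat\mu_{S,\lambda}-\mu\|$ over $S\in\mathcal A_p$ and $\lambda\in[0,\Lambda]$, with $\kappa$ from Step 1. By Corollary 1, $Z^2=O_p(n^{-2s/(2s+1)})$, so $\sqrt pZ=o_p(1/\log n)$.

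The residual vector $x$ of each of these fits satisfies $\|x-\varepsilon\|\le Z$. Hence $|R_\theta(x)-R_\theta(\varepsilon)|\le\sqrt{2p}\,Z$. By Step 2, $\sup|g_x-g|=o_p(1/\log n)$ simultaneously for all these fits.

By Step 1, there is an event of probability tending to one on which every update from $\mathcal A_p$ returns to $\mathcal A_p$. The iteration starts at $I\in\mathcal A_p$. On that event, every iterate therefore has error at most $Z$. □

For monotone quadratic splines with $s=3$, Theorem 4 allows orders $o(n^{6/7}/\log^2n)$, and the iteration does not have to converge. The lower bounds of Section 3 concern worst-case rules and do not show that any standard estimator performs badly. We have not determined the exact order for $\mathcal A_p$ when $n/4<p<n-1$.
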